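# Minimal Berk–Nash Curb Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian learning in games with possibly misspecified models when records of past play arrive with delays. Every record eventually arrives and none is forgotten. If the timing is sufficiently irregular, then in generic finite identified games the set of profiles played infinitely often is almost surely a minimal curb set of the Berk–Nash operator, whatever the priors. The condition on timing holds for i.i.d. heavy-tailed reporting batches. It also holds for backlogs so rare that feedback is complete with probability tending to one. With vanishing experimentation, a version of the result holds without finiteness, identification or genericity. This answers a question of Esponda and Pouzo (2025). Long delays are needed: with prompt feedback or sublinear delays, any self-justified set of a generic single-agent problem is a limit set in some problem with the same operator.

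## 1 Introduction

A learning model is useful for prediction when its long run can be read from the primitives. Under misspecification this has proved difficult. Convergent behavior must be a Berk–Nash equilibrium (Esponda and Pouzo (2016)), but behavior need not converge (Nyarko (1991)), and its general description is a differential inclusion that must be solved case by case (Esponda, Pouzo and Yamamoto (2021)). Esponda and Pouzo (2025, henceforth EP25) bypass the dynamics. Their operator $\Gamma$ maps a set of action profiles to the profiles that are optimal under beliefs fitted to play in that set. They show that the set $Z$ of limit profiles satisfies $Z\subseteq\Gamma(Z)$. It therefore lies in the largest fixed point of $\Gamma$, the Berk–Nash rationalizable set.

This is only an upper bound. At the other extreme are the smallest nonempty fixed points, the minimal curb sets. EP25 close by asking which conditions on dynamics and primitives lead learning to these sets. The difficulty is that two requirements conflict. To stay in a curb set, players need precise estimates, and hence growing samples. To find one, they must entertain a wide range of beliefs, and growing samples make beliefs sluggish.

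We show that the timing of feedback reconciles the two. We keep Bayes' rule, perfect memory and myopic optimization, and let records arrive late and out of order. We call an arrival schedule *rich* if every finite pattern of backlogs recurs, approximately, at arbitrarily large scales.

Under a rich schedule, in generic finite identified games, $Z$ is almost surely *equal* to a minimal curb set (Theorem 1). Every minimal curb set arises for some priors and forecasts. This gives a necessary and sufficient static test for convergence: actions converge almost surely from all initial beliefs if and only if every minimal curb set is a singleton. Mixed equilibria and cycles outside these sets do not persist, however stable they are under prompt feedback. If players occasionally try statistically plausible actions, with a tolerance that vanishes slowly, the result extends to the whole class of games in EP25 (Theorem 4).

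We also locate rationalizability in this picture. Across all schedules and openings, the limit sets are exactly the self-justified sets (Theorem 2). Under prompt feedback, no prediction based on $\Gamma$ alone improves on self-justification (Theorem 3).

Curb sets are due to Basu and Weibull (1991). For games with known payoffs, Hurkens (1995) and Young (1998) obtain convergence to minimal curb sets from bounded memory and random beliefs about recent play. Sanchirico (1996) obtains it from assumptions on the process of beliefs. We borrow their logic, in which play escapes from sets that are not curb and is absorbed by those that are. Bounded memory does not suit our setting, because a bounded sample of noisy consequences can push beliefs out of a curb set.

With unbounded memory, the closest results are local. Balkenborg, Hofbauer and Kuzmics (2013) and Viossat and Zapechelnyuk (2013) study the stability of curb sets under best-response and no-regret dynamics. Fudenberg, Lanzani and Strack (2021) prove the stability of uniformly strict Berk–Nash equilibria. Swenson et al. (2017) give conditions under which fictitious play is robust to asynchrony, whereas we study delays that change its outcome. The upper bound in Theorem 2 follows EP25 and Milgrom and Roberts (1991). Lemma 3 adapts the synchronizing-word argument from automata theory (Černý (1964)). The vanishing-tolerance limit in Theorem 4 is in the spirit of Conley (1978), Ruelle (1981) and Gilboa and Matsui (1991).

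Our results are asymptotic and give no rate. Rich schedules involve delays that are occasionally comparable to the time elapsed, and Theorem 3 shows that this cannot be avoided.

Section 2 gives a single-agent example, and Section 3 sets up games. Section 4 proves the main result. Section 5 relates it to rationalizability. Section 6 treats general games and player-specific delays.

## 2 Single-agent problem

**Example (A trap).** An agent chooses $a\in\{0,2,4\}$ and earns $-(a-y)^2$. The outcome is $y\sim\mathcal N(m(a),1)$, with $m(0)=4$, $m(2)=0$ and $m(4)=5$. She neglects her own influence and believes that $y\sim\mathcal N(\theta,1)$ for some $\theta\in[0,5]$.

The best fit to an action distribution $\sigma$ is $\sum_a\sigma(a)m(a)$. Action $0$ is optimal for $\theta\le1$, action $2$ for $1\le\theta\le3$, and action $4$ for $\theta\ge3$. Hence
$$\Gamma(\{2\})=\{0\},\qquad \Gamma(\{0\})=\Gamma(\{4\})=\{4\},\qquad \Gamma(\{0,2\})=\{0,2,4\}.$$
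Every action is rationalizable, and $\{4\}$ is the only minimal curb set. Under prompt feedback, estimates near $1$ are pushed toward $1$ from both sides, which sustains a mixture of $0$ and $2$.

Now suppose reports stop for a long time while the agent is playing $0$. She continues to play it, and when the backlog arrives her estimate jumps to nearly $4$. Theorem 1 implies that, under any rich schedule, she almost surely plays $4$ from some date on. ♦

In general, an exit may require a particular mixture of several actions, each of which requires another mixture. Records that have not yet arrived make this possible. They form a stock of evidence on each action visited, and can later arrive in any proportions.

## 3 Games

### 3.1 Setup

There are finitely many players. Player $i$ has compact Euclidean sets $\mathbb A^i$ of actions and $\Theta^i$ of parameters, and $\mathbb A=\times_i\mathbb A^i$. Her consequence has true density $q^i(y\mid a)$ and model densities $q^i_\theta(y\mid a)$ with respect to a measure $\nu^i$. Her payoff is $\pi^i(a^i,y)$.

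We maintain the assumption of EP25 (Section 3.1). Densities and payoffs are continuous in $(\theta,a)$ for almost every $y$. There are functions $\lambda^i\ge1$, $\bar q^i$ and $h^i$ of $y$ such that
$$q^i_\theta/\lambda^i\le q^i\le\lambda^iq^i_\theta,\qquad q^i\le\bar q^i,\qquad|\pi^i|\le h^i,\qquad\int(1+h^i)\lambda^i\bar q^i\,d\nu^i<\infty .$$

For $\sigma\in\Delta\mathbb A$, let $U^i(a^i,\sigma^{-i},\theta)$ be the expected payoff under model $\theta$ against the marginal $\sigma^{-i}$. Let $K^i(\theta,\sigma)$ be the $\sigma$-average of $\int q^i\ln(q^i/q^i_\theta)\,d\nu^i$. Both functions are continuous (EP25, proof of Lemma 2). Write $k^i(\theta,\sigma)=K^i(\theta,\sigma)-\min K^i(\cdot,\sigma)$.

The game is *identified* if each $K^i(\cdot,\sigma)$ has a unique minimizer, and *finite* if $\mathbb A$ is finite. Distances between distributions are Prokhorov distances.

### 3.2 Solution concept

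**Responses.** Let $R^i(\sigma)$ be the set of actions that are optimal against $\sigma^{-i}$ under some belief supported on the minimizers of $K^i(\cdot,\sigma)$. Put $R(\sigma)=\times_iR^i(\sigma)$, which is nonempty. The Berk–Nash operator is
$$\Gamma(A)=\bigcup_{\sigma\in\Delta A}R(\sigma).$$
We measure how far an action is from being a response by
$$g^i(a^i,\sigma)=\min_{\mu\in\Delta\Theta^i}\ \max_{b^i\in\mathbb A^i}\int\Big[U^i(b^i,\sigma^{-i},\theta)-U^i(a^i,\sigma^{-i},\theta)+k^i(\theta,\sigma)\Big]\mu(d\theta).\tag{1}$$
The function $g(a,\sigma)=\max_ig^i(a^i,\sigma)$ is continuous and nonnegative, and it vanishes exactly when $a\in R(\sigma)$.

**Definition 1.** *A nonempty closed set $A\subseteq\mathbb A$ is* self-justified *if $A\subseteq\Gamma(A)$, and* curb *if $\Gamma(A)\subseteq A$. A curb set is* minimal *if it contains no other curb set.*

Distinct minimal curb sets are disjoint. The singleton curb sets are the strict Berk–Nash equilibria, meaning the profiles with $R(\delta_a)=\{a\}$.

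**Definition 2.** *A finite game is* regular *if, whenever $\sigma\in\Delta A$ and $a\in R(\sigma)$, there are $\sigma'\in\Delta A$ arbitrarily close to $\sigma$ with $R(\sigma')=\{a\}$.*

**Proposition 1.** *Take a finite identified game and add a constant $c^i(a^i)$ to the payoff of each action. The resulting game is regular for Lebesgue-almost every $c$.*

*Proof.* See the Appendix. □

## 4 Limit sets are minimal curb sets

**Learning with delays.** A *schedule* is a map $r:\mathbb N\to\mathbb N$ with $r(s)>s$. The record of period $s$ arrives at the start of period $r(s)$. Each player then sees the profile $a_s$ and her own consequence $y^i_s$. Let $D_t=\{s:r(s)\le t\}$, so that $|D_t|\to\infty$, and let $\sigma_t$ be the empirical distribution of $(a_s)_{s\in D_t}$. EP25 study the prompt schedule $r(s)=s+1$. A random schedule is independent of all other randomness, and we condition on it.

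Each player $i$ behaves as follows.

- She updates a full-support prior by Bayes' rule, using all records in $D_t$.
- She forms from these records a forecast within distance $\kappa(|D_t|)$ of $\sigma_t^{-i}$, where $\kappa(n)\to0$. Smoothed empirical forecasts qualify.
- She best responds to her posterior and forecast, and keeps her action until another record arrives.

Keeping the action is a restriction only at exact ties.

**Asymptotic characterization of choices.** Let $\hat g^i_t$ be the sample version of (1). It uses the forecast in place of $\sigma^{-i}$. In place of $k^i$, it uses the shortfall of the average log-likelihood from its maximum.

**Lemma 1.** *For every $\eta>0$ there is $n_0(\eta)$ with the following property, for every schedule and every way of choosing actions from arrived records and independent randomization. With probability at least $1-\eta$, at all dates with $|D_t|\ge n_0(\eta)$ and for all $i$:*

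*(a) $|\hat g^i_t-g^i(\cdot,\sigma_t)|\le\eta$;*

*(b) every Bayesian best response $a^i$ has $g^i(a^i,\sigma_t)\le\eta$.*

*Proof.* See the Appendix. □

This is a uniform version of Berk's (1966) theorem. It implies that $g(a_t,\sigma_t)\to0$ almost surely.

**Rich schedules.** A *spell* is an interval of periods on which $D_t$ is constant. Play is constant during a spell. A *pattern* is a finite list $(\ell_j,\rho_j)_{j=1}^d$ with $\ell_j>0$ and $\rho_j\in\{j+1,\dots,d+1\}$. It describes $d$ successive spells, where the $j$th has relative length $\ell_j$ and is reported just before spell $\rho_j$.

**Definition 3.** *A schedule is* rich *if, for every pattern and every $\delta>0$, there are arbitrarily large $T$ for which some spells $J_1<\dots<J_d$ satisfy:*

*(i) $\big||J_j|-\ell_jT\big|\le\delta T$ for all $j$;*

*(ii) at most $\delta T$ periods up to the end of $J_d$ lie outside these spells;*

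*(iii) during $J_k$, all records of $J_j$ have arrived if $k\ge\rho_j$, and none has if $k<\rho_j$.*

By trimming $J_1$, we can take the spells to start arbitrarily late. In particular, changing finitely many arrival dates does not affect richness. The definition makes no reference to the game.

**Example (Batches).** Time is cut into batches of i.i.d. lengths $L_n\ge1$. Batch $n$ arrives in period $L_1+\dots+L_n+1+\lfloor E_nL_n\rfloor$. The processing times per record, $E_n$, are i.i.d. and independent of the lengths, with support $[0,\infty)$ and finite mean. ♦

**Example (Rare holds).** Feedback is prompt except for holds. Independently in each period $t\ge16$, a hold starts with probability $1/(t\ln\ln t)$. It covers the periods in $[t,\xi t]$ and expires in period $\lfloor\xi\xi't\rfloor+1$. The pairs $(\xi,\xi')$ are i.i.d. with support $[1,\infty)^2$ and $\mathbb E\ln(\xi\xi')<\infty$. A covered record arrives when all holds on it have expired. ♦

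**Proposition 2.** *(i) The batch schedule is almost surely rich if $\mathbf P(L_n>x)\sim cx^{-\alpha}$ with $c>0$ and $0<\alpha<1$. If instead $\mathbb EL_n<\infty$, then $r(s)/s\to1$ almost surely.*

*(ii) The schedule with rare holds is almost surely rich, and $\mathbf P(D_t=\{1,\dots,t-1\})\to1$.*

*Proof.* See the Appendix. □

**Plans.** A *plan* is a list of weights $w_2,\dots,w_m$, with $w_k\in\Delta\{1,\dots,k-1\}$. It asks that the evidence at stage $k$ come from the earlier stages in proportions $w_k$. A rich schedule carries out every plan.

**Lemma 2.** *Fix a rich schedule, a plan and $\eta>0$. There are arbitrarily late* episodes*, each consisting of a spell $S_0$, then stages $S_1<\dots<S_m$, then a date $\tau$, with the following properties. Each stage is a nonempty union of at most $m$ spells, and:*

*(a) for $t\in S_k$, the composition of $D_t$ by stage of origin is within $\eta$ of $w_k$ in total variation, where $w_1$ puts all weight on $S_0$;*

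*(b) at most $\eta|D_\tau|$ periods before $\tau$ lie outside $S_m$.*

*Proof.* Let $w_{m+1}$ put all weight on stage $m$, and let $H$ be large. Consider the following pattern. The first spell has length $H$ and is reported at the start of stage $1$. Stage $l\le m$ has one spell for each $k\in\{l+1,\dots,m+1\}$, of length $1+w_k(l)H^k$, reported at the start of stage $k$. Stage $m+1$ is one spell of length $1$.

Apply Definition 3 with $\delta\le1/4$, and let $\tau$ be the first period of stage $m+1$. During stage $k$, the arrived records consist of $w_k(l)H^kT$ from each $S_l$, up to a total error $O(H^{k-1}T)$. There are $O(H^mT)$ periods before $\tau$ outside $S_m$, while $|D_\tau|\ge H^{m+1}T$. The implied constants depend only on $m$, so both claims hold for large $H$. □

The schedule does not know which profile is being played when an episode starts. We therefore need one plan that works from every starting point. We state this abstractly because we use it twice.

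Consider a relation "$b$ answers $\sigma$" between profiles and finitely supported distributions. Call a nonempty set *absorbing* if it contains every answer to every finitely supported distribution on it. Assume:

- (H1) For each finite $B\subseteq\mathbb A$, the sets $\{\sigma\in\Delta B:b\text{ answers }\sigma\}$ are open in $\Delta B$, and their union over $b\in\mathbb A$ is dense.
- (H2) Every absorbing set contains a minimal absorbing set.

A *run* of a plan from $x$ is a sequence $b_1=x,b_2,\dots,b_m$ in which each $b_k$, $k\ge2$, answers $\beta_k=\sum_{l<k}w_k(l)\delta_{b_l}$.

**Lemma 3.** *Fix a finite $F\subseteq\mathbb A$ and $\gamma>0$. There is a single plan that has, for each $x\in F$, a run from $x$ and a minimal absorbing set $M$ such that:*

*(a) $b_m\in M$;*

*(b) every point of $M$ is within $\gamma$ of some $b_k$;*

*(c) every finitely supported distribution on $M$ is within $\gamma$ of some $\beta_k$.*

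*Proof.* First take one starting point $x$. Finitely many runs from $x$, of different plans, can be joined into one run that shares their first stage. Hence the profiles that occur in runs from $x$ form an absorbing set. It contains a minimal absorbing set $M$, so some run reaches a point $b\in M$.

The profiles in runs from $b$ form an absorbing subset of $M$, and so they exhaust $M$. We can therefore continue inside $M$ through any finite subset of $M$. By (H1), we can then add stages whose distributions approximate any finite list of finitely supported distributions on $M$. Total boundedness gives (a)–(c), with $\gamma/2$ in place of $\gamma$.

Now treat the points of $F$ one at a time, starting from the plan with a single stage. Suppose the current plan has a run from every point of $F$. Pick an untreated $x$, whose run ends at $b$. Append the plan just constructed for $b$, identifying its first stage with the current last stage. The appended weights ignore all earlier stages.

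Perturb the appended weights, in order, so that the other runs can also be continued. This is possible because, for each run, $w\mapsto\sum_lw(l)\delta_{b_l}$ is a continuous open map onto a simplex $\Delta B$. By (H1), the weights at which that run has an answer are open and dense, and the weights that preserve the chosen answer for $x$ are open.

Small perturbations preserve (a)–(c) for $x$. A run treated earlier stays in its absorbing set, because the new stages use only its last profile and later ones. □

**Asymptotic characterization of play.** Let $Z$ be the set of limit points of $(a_t)$. In a finite game it is the set of profiles played infinitely often.

**Theorem 1.** *Consider a regular game and a rich schedule. For all priors and forecast rules, almost surely $Z$ is a minimal curb set and the set of limit points of $(\sigma_t)$ is $\Delta Z$.*

*Proof.* Say that $b$ answers $\sigma$ if $R(\sigma)=\{b\}$. Continuity of $g$ and regularity give (H1), and finiteness gives (H2). By regularity, the absorbing sets are exactly the curb sets. Take the plan and runs of Lemma 3 with $F=\mathbb A$ and with $\gamma$ below the least distance between profiles.

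Regularity also makes each $R(\delta_a)$ a singleton. By continuity and compactness, for all small $\eta>0$ the inequality $g(a',\sigma)\le\eta$ has three implications:

1. If $\sigma$ is within $\eta$ of $\delta_a$, then $\{a'\}=R(\delta_a)$.
2. If $\sigma$ is within $\eta$ of $\beta_k$ in one of the chosen runs, then $a'=b_k$.
3. If $C$ is curb and $\sigma(C)\ge1-\eta$, then $a'\in C$.

Fix such an $\eta\le\gamma$ and a path on which $g(a_t,\sigma_t)\to0$. Consider an episode from Lemma 2 so late that $g(a_t,\sigma_t)\le\eta$ from its start onward.

One profile $a$ is played throughout $S_0$. By 1, the profile $x\in R(\delta_a)$ is played throughout $S_1$. By 2 and induction, the profile $b_k$ of the run from $x$ is played throughout $S_k$. Thus the episode visits every point of a minimal curb set $C$, and play in $S_m$ lies in $C$.

By Lemma 2(b), at most $\eta|D_\tau|$ periods before $\tau$ have play outside $C$. This count includes periods whose records have not yet arrived. If play lies in $C$ on $[\tau,t)$, then $\sigma_t(C)\ge1-\eta$, because $|D_t|\ge|D_\tau|$. Then $a_t\in C$ by 3. By induction, play remains in $C$ from $\tau$ on.

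Minimal curb sets are disjoint, so every later episode yields the same $C$ and visits all of it. Hence $Z=C$, and all limit points of $(\sigma_t)$ lie in $\Delta C$. By Lemma 3(c), each of these episodes brings $\sigma_t$ within $2\gamma$ of every point of $\Delta C$. Since $\gamma$ was arbitrarily small, the proof is complete. □

**Corollary 1.** *Consider a regular game and a rich schedule.*

*(i) For each minimal curb set $C$ and each $\eta>0$, there are priors and forecast rules under which $\mathbf P(Z=C)\ge1-\eta$.*

*(ii) Actions converge almost surely for all priors and forecast rules if and only if every minimal curb set is a singleton. Almost surely, any limit is a strict Berk–Nash equilibrium.*

*Proof.* Take $\eta$ small enough for implication 3 above. Start with any priors and empirical forecasts, and supply $n_0(\eta)$ records of one profile in $C$ before play begins. By Lemma 1 and induction, play stays in $C$ with probability at least $1-\eta$. The same bound holds conditional on some realization of these records under which the posteriors have full support. Use those posteriors as priors and include the records in the forecasts. Theorem 1 then gives (i). Part (ii) follows from (i) and Theorem 1. □

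For instance, play converges whenever the map $a\mapsto R(\delta_a)$ has no cycle of length greater than one. This requires no restriction on the dimension of the parameter.

## 5 Relationship to rationalizability

Without a restriction on timing, self-justification is the exact description of limit sets.

**Theorem 2.** *(i) In every game and under every schedule, $Z$ is almost surely self-justified.*

*(ii) Let $A$ be self-justified in a regular game, and fix priors, forecast rules and $\eta>0$. There are a schedule and a finite prescribed opening sequence of profiles in $A$ after which Bayesian play gives $\mathbf P(Z=A)\ge1-\eta$.*

*Proof.* (i) For $a\in Z$, take a subsequence along which $(a_t,\sigma_t)\to(a,\sigma)$. Lemma 1 gives $g(a,\sigma)=0$. Only finitely many periods have play outside any given neighborhood of $Z$, and $|D_t|\to\infty$, so $\sigma\in\Delta Z$.

(ii) List $A$ as $b_1,\dots,b_m$. By regularity, choose $\beta_k\in\Delta A$ with $R(\beta_k)=\{b_k\}$. Extend both lists periodically. Divide time into stages. For each $k$ with $\max\{l,m\}<k\le l+m$, stage $l$ has a block of $1+\lfloor\beta_k(b_l)H^k\rfloor$ periods whose records arrive at the start of stage $k$. Prescribe $b_l$ in stage $l$ for $l\le m$.

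Let $k>m$, and suppose each earlier stage $l$ has play $b_l$. Then throughout stage $k$, $\sigma_t$ is within $O(1/H)$ of $\beta_k$, uniformly in $k$, and $|D_t|\ge H$. For large $H$, with probability at least $1-\eta$, Lemma 1 makes $g(a_t,\sigma_t)$ small enough at all these dates to force $a_t=b_k$. The claim follows by induction. □

The next result concerns prompt feedback as well as short delays.

**Theorem 3.** *Take a regular identified single-agent problem with operator $\Gamma$, and a self-justified set $A$. There is a regular identified problem with the same actions and the same operator in which $\mathbf P(Z=A)>0$, for every full-support prior and every schedule with $r(s)/s\to1$.*

*Proof.* See the Appendix. □

Take $A$ to be the rationalizable set. In this class of problems, under prompt feedback, knowledge of $\Gamma$ guarantees absorption in a minimal curb set only when the rationalizable set already is one. For batches with power-law lengths, the conclusion of Theorem 1 holds when $\alpha<1$ and fails in general when $\alpha>1$.

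## 6 Extensions

### 6.1 General games

We now drop finiteness, identification and regularity. Two adjustments are needed. First, with a continuum of actions, arbitrarily small errors may lead play away from a curb set.

**Definition 4.** *A curb set is* stable *if it has arbitrarily small open neighborhoods $V$ with $\Gamma(\overline V)\subseteq V$. It is a* minimal stable curb set *if it contains no other stable curb set.*

In a finite game every curb set is stable.

Second, exact optimization need never select a response that is optimal only at a tie. We therefore let players experiment. Whenever records arrive, each player independently, with a fixed positive probability, draws an action from a fixed full-support distribution. She adopts it if it is *plausible*, meaning that
$$\hat g^i_t(a^i)<\varepsilon_n,\qquad\text{where }N_n\le|D_t|<N_{n+1}.$$
Otherwise, and while $|D_t|<N_1$, she plays a Bayesian best response. She keeps her action until the next arrival.

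**Theorem 4.** *Fix any game, priors, forecast rules and rich schedule. Let $\varepsilon_n$ decrease strictly to zero, avoiding a countable set that depends only on the game. If each $N_n$ is sufficiently large given its predecessors, then almost surely $Z$ is a minimal stable curb set. In particular, in every finite game $Z$ is almost surely a minimal curb set.*

*Proof.* See the Appendix. □

### 6.2 Player-specific delays

Now give each player her own schedule, with no experimentation, and suppose consequences are independent across players given the profile. The relevant operator is the weak operator of EP25,
$$\Gamma_W(A)=\times_i\bigcup_{\sigma\in\Delta A}R^i(\sigma).$$
A spell is now an interval in which nobody's data change. The schedules are *jointly rich* if Definition 3 holds for patterns with player-specific reporting indices $\rho^i_j$.

**Theorem 5.** *In a regular game with jointly rich schedules, $Z$ is almost surely a minimal curb set of $\Gamma_W$. Independent batch schedules with $0<\alpha<1$ are almost surely jointly rich.*

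*Proof.* Lemma 1 applies to each player's data. Let plans have player-specific weights $w^i_k$, and say that $b$ answers $(\sigma^i)_i$ if $R^i(\sigma^i)=\{b^i\}$ for all $i$. Regularity, applied player by player, gives (H1) for tuples. It also shows that the absorbing sets are the curb sets of $\Gamma_W$. The proof of Lemma 3 is unchanged.

In Lemma 2, report $S_0$ to everyone. Give stage $l$ one spell for each pair $(k,i)$, of length $1+w^i_k(l)H^k$. Report it to $i$ at stage $k$, and to the others after the pattern ends. Then (a) and (b) hold for each player's data, and the proof of Theorem 1 applies.

Finally, the events constructed in the proof of Proposition 2(i) are independent across players and have the same nominal spell boundaries. Their intersection has probability bounded away from zero, and the same zero–one argument applies. □

In correctly specified and identified games, these are the minimal curb sets of Basu and Weibull, with correlated conjectures when there are more than two players. Thus fictitious play with perfect memory and independent heavy-tailed batches selects a minimal curb set in generic finite games.

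## 7 Appendix

### 7.1 Proof of Lemma 1

Fix a player and drop the superscript. A consequence affects nothing until it arrives, so we may draw it on arrival. List the records in order of arrival. Given the earlier records and its own profile $a$, each consequence then has density $q(\cdot\mid a)$.

Let $f_\theta=\ln(q/q_\theta)$. Then $|f_\theta|\le\ln\lambda$, and $v=\int(\ln\lambda)^2\bar q\,d\nu$ is finite. Fix $\zeta>0$. By continuity and dominated convergence, $\Theta$ has a finite cover by balls $B$ such that $\sup_Bf_\theta-\inf_Bf_\theta$ has expectation at most $\zeta$ under every profile (EP25, Section S1.1).

The centered partial sums $X_n$ of each $\sup_Bf_\theta$ and each $\inf_Bf_\theta$ are martingales with increment variances at most $v$. The Hájek–Rényi inequality for martingales gives
$$\mathbf P\Big(\sup_{n\ge n_0}|X_n|/n>\zeta\Big)\le\frac{2v}{n_0\zeta^2}.$$
So, outside an event of probability $O(1/n_0)$, the sample average of $f_\theta$ is within $2\zeta$ of $K(\theta,\sigma_t)$ for all $\theta$ whenever $n=|D_t|\ge n_0$. The bound depends on neither the schedule nor behavior. Together with $\kappa(n)\to0$ and uniform continuity of $U$, this gives (a).

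By full support, compactness and uniform continuity, the prior mass of $\{k(\cdot,\sigma)\le\zeta\}$ is at least some $c>0$, uniformly in $\sigma$. Bayes' rule then bounds the posterior mass of $\{k(\cdot,\sigma_t)\ge6\zeta\}$ by $e^{-n\zeta}/c$. Taking $\mu$ in (1) to be the posterior gives $g^i(a^i,\sigma_t)\le6\zeta+o(1)$ for every Bayesian best response. Choose $\zeta$ small and then $n_0$ large. □

### 7.2 Proof of Proposition 1

Under identification, the best-fitting parameter is continuous in $\sigma$, and so is the payoff of each action at that parameter. For a profile $a$, let $f_a(\sigma,c)$ be the smallest payoff advantage of $a^i$ over $b^i$, taken over all $i$ and $b^i\ne a^i$. Then $a\in R(\sigma)$ if and only if $f_a\ge0$, and $R(\sigma)=\{a\}$ if and only if $f_a>0$.

If regularity fails at $(A,a)$, then $\max_{B\cap\Delta A}f_a(\cdot,c)=0$ for some closed ball $B$ with rational center and radius. For fixed $(A,a,B)$ this defines a closed set of vectors $c$. Raising $c^i(a^i)$ by $z$ for every $i$ raises $f_a$ by $z$. The set therefore meets each line in that direction at most once, and it is null by Fubini's theorem. There are countably many triples $(A,a,B)$. □

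### 7.3 Proof of Proposition 2

It suffices to treat one pattern with rational lengths and one small rational $\delta$. Put $x_j=\ell_1+\dots+\ell_j$, with $x_0=0$. Spell $j$ should occupy about $(x_{j-1}T,x_jT)$ and be reported at about $x_{\rho_j-1}T$. Constants in $O(\delta T)$ depend only on the pattern.

(i) Let $W_n=(1+E_n)L_n$. Conditioning on $E_n$ gives $\mathbf P(W_n>x)=O(x^{-\alpha})$, so $\mathbb E\min\{W_n,x\}=O(x^{1-\alpha})$. By Markov's inequality, there is $c_0>0$ such that, with $N=\lfloor c_0T^\alpha\rfloor$,
$$\mathbf P(W_1+\dots+W_N\le\delta T)\ge1/2 .$$

Consider the event that $d$ of the first $N$ batches satisfy, in order,
$$|L/T-\ell_j|<\delta,\qquad\big|E-(x_{\rho_j-1}-x_j)/\ell_j\big|<\delta,$$
and that the other $W_n$, $n\le N$, sum to at most $\delta T$. Different choices of the $d$ batches give disjoint events. For large $T$ the probability is therefore at least $\frac12\binom Nd(c_1T^{-\alpha})^d$ for some $c_1>0$. This is bounded away from zero.

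On this event the large batches start, end and arrive within $O(\delta T)$ of their nominal dates. Every other arrival before the last large batch ends occurs within $O(\delta T)$ of some $x_jT$. Trimming $O(\delta T)$ periods from both ends of each large batch gives spells that satisfy Definition 3 with precision $O(\delta)$.

Hence, with positive probability, such spells exist for arbitrarily large $T$ and start arbitrarily late. That property is invariant under finite permutations of the batches. By the Hewitt–Savage law it has probability one.

If $\mathbb EL_n<\infty$, then $W_n/n\to0$ almost surely. A period $s$ in batch $n$ has $s\ge n$ and $r(s)-s\le W_n$, so $r(s)/s\to1$.

(ii) The probability that an earlier hold is unexpired at $t$ is at most
$$\sum_{16\le s<t}\frac{\mathbf P(\xi\xi'\ge t/s)}{s\ln\ln s}.$$
The terms with $t/s\in(2^k,2^{k+1}]$ contribute at most a constant times $\mathbf P(\xi\xi'\ge2^k)$, which is summable in $k$. For fixed $k$ their contribution tends to zero. By dominated convergence the sum tends to zero, which proves the second claim.

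Choose a geometric sequence $T_n$ for which the windows $[\delta T_n,(x_d+1)T_n]$ are disjoint. Let $B_n$ be the event that exactly $d$ holds start in window $n$, and that the $j$th starts, ends its coverage and expires within $2\delta T_n$ of the nominal dates for spell $j$. By full support, $\mathbf P(B_n)\ge c_2(\ln n)^{-d}$ for large $n$ and some $c_2>0$.

Let $C_n$ be the event that no earlier hold is unexpired when window $n$ opens. Since $\mathbf P(C_n)\to1$, the ratio
$$\sum_{n\le N}\mathbf P(B_n)\mathbf 1_{C_n}\Big/\sum_{n\le N}\mathbf P(B_n)$$
tends to one in probability. Its numerator therefore diverges almost surely. As $B_n$ is independent of all earlier holds, the conditional Borel–Cantelli lemma shows that $B_n\cap C_n$ occurs infinitely often. Trimming the holds as in (i) gives the required spells. □

### 7.4 Proof of Theorem 3

*Step 1: modified payoffs.* Let $u_a(\sigma)$ be the payoff of action $a$ at the best fit to $\sigma$. It is continuous. For each $B\subseteq\mathbb A$ and $b\in\Gamma(B)$, fix a witness in $\Delta B$ at which $b$ is the unique response.

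Choose $\sigma^*$ with support $A$, different from all witnesses if $|A|\ge2$. Let $V$ be a neighborhood of $\sigma^*$ that contains no other witness and on which every action in $A$ has positive probability. Let $\chi:\Delta\mathbb A\to[0,1]$ be continuous, zero outside $V$, and one on a compact neighborhood $V_1$ of $\sigma^*$. Define
$$v_a(\sigma)=(1-\chi(\sigma))u_a(\sigma)+\chi(\sigma)\mathbf 1\{a\in A\}\big(2+\sigma^*(a)-\sigma(a)\big).$$

Any maximizer of $v(\sigma)$ outside $A$ also maximizes $u(\sigma)$. If $\Delta B$ meets $V$, then $A\subseteq B$, so $A\subseteq\Gamma(A)\subseteq\Gamma(B)$. All witnesses keep their unique responses, including $\sigma^*$ when $|A|=1$. Hence maximizing $v$ generates the operator $\Gamma$.

Add to each $v_a$ a small constant $c_a$. The operator is unchanged, because witnesses are strict and actions outside $\Gamma(B)$ are uniformly suboptimal on $\Delta B$. By the proof of Proposition 1, we can choose $c$ so that regularity holds. Add a common constant to make $v$ positive, and put $\hat v=v/\|v\|_2$.

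*Step 2: the problem.* Let $\Theta=\Delta\mathbb A$ and $y=(y',y'')\in\mathbb R^{\mathbb A}\times\mathbb R^{\mathbb A}$. Set
$$Q(\cdot\mid a)=\mathcal N\big((\delta_a,0),\mathrm{Id}\big),\qquad Q_\theta(\cdot\mid a)=\mathcal N\big((\theta,\hat v(\theta)),\mathrm{Id}\big),\qquad\pi(a,y)=y''_a .$$
The maintained assumption holds because the means are bounded and continuous. The divergence at $a$ is $(\|\theta-\delta_a\|_2^2+1)/2$, so the unique best fit to $\sigma$ is $\theta=\sigma$. The responses to $\sigma$ are therefore the maximizers of $v(\sigma)$.

*Step 3: dynamics.* Fix a small $\eta>0$. Suppose the mean of the arrived consequences is within $\zeta$ of $(p,0)$ for some $p\in\Delta\mathbb A$. Then the average log-likelihood is $-\|\theta-p\|_2^2/2$, up to a constant and an error $O(\zeta)$. As in Lemma 1, for small $\zeta$ and large samples, the chosen action is $\eta$-optimal for $v(p)$, uniformly in $p$.

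For a large $n$ and $t>n$, define
$$p_t=\frac1{t-1}\Big(n\sigma^*+\sum_{n<s<t}\delta_{a_s}\Big).$$
With positive probability, each of the first $n$ consequences is within $\zeta/3$ of $(\sigma^*,0)$. The Gaussian errors after period $n$ are i.i.d. and independent of this event. With probability near one, their $k$th partial sum in order of arrival has norm at most $\zeta\max\{n,k\}/3$ for all $k$. Only $o(t)$ records are missing at $t$. So for large $n$, on an event of positive probability, $a_t$ is $\eta$-optimal for $v(p_t)$ at every $t>n$.

Put $\eta'=\eta+2\|c\|_\infty<1$. If $p_t\in V_1\cap\Delta A$, then $a_t\in A$ and
$$p_t(a_t)-\sigma^*(a_t)\le\min_{b\in A}\big(p_t(b)-\sigma^*(b)\big)+\eta'\le\eta'.$$
The share of the chosen action rises by at most $1/n$, and the other shares fall. Since $p_{n+1}=\sigma^*$, induction gives $p_t(a)\le\sigma^*(a)+\eta'+1/n$ for all $a\in A$. This keeps $p_t$ within $|A|(\eta'+1/n)$ of $\sigma^*$ in each coordinate. For small $c$ and $\eta$ and large $n$, it follows that $p_t$ stays in $V_1\cap\Delta A$, which closes the induction. Each action in $A$ has frequency bounded away from zero, so $Z=A$. □

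### 7.5 Proof of Theorem 4

*Step 1: approximate curb sets.* Say that $b$ *$\varepsilon$-answers* $\sigma$ if $g(b,\sigma)<\varepsilon$. Condition (H1) holds because $g$ is continuous and $R$ is nonempty. By uniform continuity there is a finite set $F_\varepsilon$ such that, for each $\sigma$, some $x\in F_\varepsilon$ has $g(x,\sigma)<\varepsilon/2$. Every $\varepsilon$-absorbing set meets $F_\varepsilon$.

Nonempty intersections of $\varepsilon$-absorbing sets are $\varepsilon$-absorbing. Given such a set $A$, consider for each $x\in A\cap F_\varepsilon$ the smallest one that contains $x$. A minimal member of this finite family is a minimal $\varepsilon$-absorbing set, so (H2) holds.

We use three further facts. The minimal sets are disjoint and finite in number. A minimal set is contained in any $\varepsilon$-absorbing set that it meets. Finally, a minimal set equals the set of $\varepsilon$-answers to distributions on it, and so it is open.

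*Step 2: the exceptional tolerances.* If $\varepsilon'<\varepsilon$, every minimal $\varepsilon$-absorbing set contains a minimal $\varepsilon'$-absorbing set. The number of minimal sets is thus nonincreasing in $\varepsilon$, and it is locally constant off a countable set.

On an interval where the number is constant, the minimal sets form finitely many families $M_j(\varepsilon)$, each increasing in $\varepsilon$. For $z$ in a countable dense subset of $\mathbb A$, the monotone functions $\varepsilon\mapsto\operatorname{dist}(z,M_j(\varepsilon))$ have countably many discontinuities in all. Exclude these as well. At the remaining values, compactness makes each $\overline{M_j(\varepsilon)}$ continuous in the Hausdorff metric.

We may therefore choose $\varepsilon_n^-<\varepsilon_n<\varepsilon_n^+$, with $\varepsilon_n^+$ strictly decreasing to zero, so that every minimal $\varepsilon_n^-$-absorbing set is a $(1/n)$-dense subset of a minimal $\varepsilon_n^+$-absorbing set.

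*Step 3: one phase.* Phase $n$ consists of the dates with $N_n\le|D_t|<N_{n+1}$. Apply Lemma 3 to $\varepsilon_n^-$-answers, with $F=F_{\varepsilon_n^-}$ and $\gamma=1/n$. Take $\eta\le2^{-n}$ small enough for the continuity estimates below, and require $N_n\ge n_0(\eta)$. Let $G_n$ be the event of Lemma 1. On $G_n$ we have $g(a_t,\sigma_t)\le\varepsilon_n+\eta$ from phase $n$ onward.

Consider an episode of this plan inside phase $n$. Let $a$ be the profile played in $S_0$. Let $x$ be the first point of $F$ with $g(x,\delta_a)<\varepsilon_n^-/2$, and let $(b_k)$ be the run from $x$. Call the episode *lucky* if, for each $k$ and at each arrival date that determines play in a spell of $S_k$, all players experiment and draw a profile within $\eta$ of $b_k$.

There are at most $m^2$ such dates. They are deterministic and come after $S_0$. Different stages have different dates, since records arrive between stages. By full support, the episode is lucky with conditional probability at least some $p_n>0$, given the past. Choose $N_{n+1}$ so large that phase $n$ contains $e_n$ successive episodes, where $(1-p_n)^{e_n}\le2^{-n}$.

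Suppose $G_n$ holds and an episode is lucky. If the draws of the earlier stages were adopted, then during $S_k$ the distribution $\sigma_t$ is within $2\eta$ of $\beta_k$, where $\beta_1=\delta_a$. For small $\eta$, the profile drawn therefore has $g<\varepsilon_n^-$. Each of its actions has $\hat g^i_t<\varepsilon_n^-+\eta<\varepsilon_n$, and so is adopted. By induction, play follows the run within $\eta$.

Let $M_n$ be the minimal $\varepsilon_n^+$-absorbing set that contains $b_m$. By Step 2 and Lemma 3(b), the episode comes within $3/n$ of every point of $M_n$. Since $M_n$ is open, play in $S_m$ lies in $M_n$ when $\eta$ is small.

Suppose play lies in $M_n$ on $[\tau,t)$. By Lemma 2(b), $\sigma_t$ is within $\eta$ of a finitely supported distribution $\sigma$ on $M_n$. For small $\eta$, uniform continuity gives $g(a_t,\sigma)<\varepsilon_n^+$, so $a_t\in M_n$. Thus play stays in $M_n$ forever.

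*Step 4: the limit.* Step 3 fails with probability at most $2^{1-n}$, so almost surely it succeeds for all large $n$. The sets $M_n$ and $M_{n+1}$ then intersect. Since $M_n$ is also $\varepsilon_{n+1}^+$-absorbing, $M_{n+1}\subseteq M_n$. Each point of $M_{n+1}$ is an $\varepsilon_{n+1}^+$-answer to a distribution on $M_n$, so uniform continuity gives $\overline{M_{n+1}}\subseteq M_n$.

Let $C$ be the intersection of these sets. It is nonempty and compact, and the $M_n$ are arbitrarily small open neighborhoods of it. Finitely supported distributions on $M_n$ are dense in $\Delta\overline{M_n}$, so $\Gamma(\overline{M_n})\subseteq M_n$. Hence $C$ is a stable curb set. Play eventually stays in each $M_n$, and in phase $n$ it comes within $3/n$ of every point of $C$. Therefore $Z=C$.

Finally, let $C'\subseteq C$ be a stable curb set, and let $V$ be an open neighborhood of $C'$ with $\Gamma(\overline V)\subseteq V$. The function $g$ is bounded away from zero on the compact set $(\mathbb A\setminus V)\times\Delta\overline V$. So $V$ is $\varepsilon_n^+$-absorbing for large $n$. It meets $M_n$, and hence contains $M_n$ and $C$. Since $V$ can be arbitrarily small, $C'=C$. □
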